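\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\overline{M}}
\newcommand{\dens}{\overline{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oo}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\allowdisplaybreaks

\title{Uniqueness and Collapse of Besicovitch Pseudo Almost Periodic Decompositions, with an Application to Delayed Stochastic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
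\begin{document}
\maketitle

\begin{abstract}
A Besicovitch $(\mu,\nu)$-pseudo almost periodic process is the sum of two components that are measured by different averages. We ask when the sum determines its almost periodic component, and answer this under the usual growth and translation hypotheses on $\mu$ and $\nu$. There is a constant $\kappa=\kappa(\mu,\nu)\in[0,1]$ such that every $g$ in the classical Besicovitch space lies at distance exactly $\kappa^{1/p}\|g\|_{B^p}$ from the ergodic functions. Hence either classical components are unique modulo null functions, or every bounded function is pseudo almost periodic. We give a variational formula for $\kappa$ and an explicit test for $\kappa=0$, and show that all values occur even when $\mu=\nu$. For the wider classes of Li, Cao and Li, the decomposition is unique if and only if pseudo almost periodicity reduces to almost periodicity. This holds in distribution, and in $p$-th mean for bounded processes and components. Finally, for delayed stochastic neural networks satisfying a contraction condition, we compute the distance from the bounded solution to the processes that are pseudo almost periodic in square mean, and determine when the solution is one of them.
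\end{abstract}

\section{Introduction}

A pseudo almost periodic function in the sense of Zhang \cite{Zh} is the sum of a Bohr almost periodic function and a perturbation whose norm has mean zero. The two summands are unique, so that one can speak of \emph{the} oscillation underlying the function. Weighted means were introduced by Diagana \cite{Di1,Di2}, and with them uniqueness became a problem. Liang, Xiao and Zhang \cite{LXZ} showed that it can fail. Blot, Cieutat and Ezzinbi \cite{BCE} proved that it holds for a single measure satisfying a translation condition. Zheng and Ding \cite{ZD} obtained completeness without uniqueness, by choosing the almost periodic component suitably. In all of these results the almost periodic component is measured in the supremum norm.

Recently, Li, Cao and Li \cite{LCL} defined Besicovitch $(\mu,\nu)$-pseudo almost periodic stochastic processes, in $p$-th mean and in distribution, and studied solutions of this type for delayed stochastic neural networks (NNs). Their paper builds on the deterministic work \cite{Li26}, which we know only through \cite{LCL}. In \cite[Remark 5.1]{LCL} they observe that the decomposition need not be unique, by moving the term $e^{-|t|}$ from one component to the other. Related examples, in the almost automorphic setting, appear in \cite{LC,Li25}. The term $e^{-|t|}$ has Besicovitch seminorm zero, so this particular ambiguity is harmless. It leaves open the following question, for which we know of no criterion in the literature:
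\begin{quote}
For which $\mu$ and $\nu$ does a Besicovitch $(\mu,\nu)$-pseudo almost periodic process determine its almost periodic component modulo null functions, and what does the class contain when it does not?
\end{quote}

On the one hand, this question involves a difficulty that is absent from the Bohr theory. The first component can be changed on a set of Lebesgue density zero, and the second on a set that is negligible for $(\mu,\nu)$. Two such sets may cover the whole line. We measure how far they are from doing so by
\[
\kappa=\inf\big\{\text{upper density of }\R\setminus A:\ A\text{ is negligible for }(\mu,\nu)\big\}.
\]
The answer also depends on the meaning of Besicovitch almost periodicity. The classical space $B^p$ is defined by approximation, whereas \cite{LCL} uses a larger space defined by almost periods; see \cite{ABG,LSS} for this distinction. We treat both.

On the other hand, the same constant matters for stochastic equations. Solutions are usually sought in distribution because of counterexamples to almost periodicity in square mean \cite{MR}, which Bedouhene et al.\ \cite{Bed} extended to several generalized notions. It turns out that the Ornstein--Uhlenbeck counterexample survives in the setting of \cite{LCL} exactly when $\kappa>0$.

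Under the hypotheses $(A_1)$ and $(A_2)$ of \cite{LCL}, with $(A_2)$ imposed on both measures, we prove the following.
\begin{enumerate}
\item Every $g\in B^p$ lies at distance $\kappa^{1/p}\|g\|_{B^p}$ from the ergodic functions. If $\kappa>0$, a component in $B^p$ is unique modulo null functions, and the map that recovers it has norm $\kappa^{-1/p}$ (Theorem \ref{t1}).
\item The constant $\kappa$ is given by a variational formula, and it vanishes exactly when two explicit numerical sequences tend to zero (Theorems \ref{t2} and \ref{t3}). This happens if and only if every locally $p$-integrable process is pseudo almost periodic in distribution (Theorem \ref{t5}).
\item For the classes of \cite{LCL}, uniqueness holds if and only if the ergodic component produces no new processes. In the $p$-th mean version, processes and components are assumed bounded (Theorem \ref{t6}).
\item For the NN of \cite{LCL}, under a contraction condition, the distance from the bounded solution to the square-mean class is an average of its variance. It is comparable to the size of the noise along the noiseless solution (Theorem \ref{t7}).
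\end{enumerate}

Several of our tools are adapted from other subjects. Lemma \ref{l1} follows the Baire category proof of the uniform convergence theorem for regular variation \cite{BGT}. Lemmas \ref{l2} and \ref{l7} use arguments that go back to Koopman and von Neumann \cite{KvN}. Theorem \ref{t2} is modeled on the duality of Kraft and Le Cam for testing composite hypotheses \cite{Kr}. Theorem \ref{t3} combines Hellinger integrals, as in Kakutani's theorem \cite{Ka}, with the block description of density ideals \cite{Fa}.

Section 2 contains the definitions, two lemmas on the measures, and the model. Section 3 studies the decomposition. Section 4 treats the NN. Section 5 gives examples, and Section 6 concludes.

\section{Preliminaries and model description}

Let $1\le p<\infty$, and let $\mathbb{X}$ and $\mathbb{Y}$ be nonzero real Banach spaces, with $\mathbb X$ separable. Functions $\R\to\mathbb{Y}$ are always taken in $\mathcal{L}^p_{\mathrm{loc}}(\R,\mathbb{Y})$. A \emph{process} is such a function with $\mathbb{Y}=\mathcal{L}^p(\Omega,\mathbb{X})$, and it is \emph{bounded} if it is bounded in that space. Subsets of $\R$ are Lebesgue measurable, $|A|$ is Lebesgue measure, $A^c=\R\setminus A$, and $Q_h=[-h,h]$. For locally integrable $\varphi\ge0$, put
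\[
\M(\varphi)=\limsup_{h\to\infty}\frac1{2h}\int_{Q_h}\varphi\dd t,\qquad
\dens(A)=\M(\one_A),\qquad \|f\|_{B^p}=\M(\|f\|^p)^{1/p}.
\]
We call $f$ \emph{null} if $\|f\|_{B^p}=0$. The symbol $\dist$ refers to this seminorm.

\begin{definition}
The classical Besicovitch space $B^p(\mathbb{Y})$ is the closure of the Bohr almost periodic functions under $\|\cdot\|_{B^p}$.
\end{definition}

This space is complete, by the standard argument of Marcinkiewicz \cite{Ma}.

\begin{definition}\cite{LCL}
We write $f\in B^p_{AP}(\mathbb{Y})$ if $\|f\|_{B^p}<\infty$, if $\|f(\cdot+\tau)-f\|_{B^p}\to0$ as $\tau\to0$, and if for each $\varepsilon>0$ the set $\{\tau:\|f(\cdot+\tau)-f\|_{B^p}<\varepsilon\}$ is relatively dense. For a process $X$, we write $X\in DB^p_{AP}$ if for each $\varepsilon>0$ the numbers $\tau$ with
\[
\M\big(d_{BL}^p(\law X(\cdot+\tau),\law X(\cdot))\big)<\varepsilon^p
\]
form a relatively dense set.
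\end{definition}

Here $d_{BL}$ is the distance defined by real test functions that are $1$-Lipschitz and bounded by $1$. Thus $d_{BL}\le2$. Testing with $1\wedge\|\cdot\|$ gives
\begin{equation}\label{bl}
d_{BL}(\law(\xi+\zeta),\law\xi)\le2E(1\wedge\|\zeta\|)\le2d_{BL}(\law\zeta,\delta_0).
\end{equation}
The inclusion $B^p\subset B^p_{AP}$ is strict, as $\operatorname{sign}t$ shows. A function $f$ of finite seminorm belongs to $B^p_{AP}$ exactly when $\tau\mapsto f(\cdot+\tau)$ is Bohr almost periodic for $\|\cdot\|_{B^p}$. Hence finitely many members of $B^p_{AP}$ have a relatively dense set of common $\varepsilon$-almost periods.

Let $\mu,\nu$ be measures on the Lebesgue $\sigma$-field that are finite on bounded sets and have infinite total mass. Put $V(h)=\nu(Q_h)$. \emph{The following hypotheses are in force throughout.}
\begin{itemize}
\item[$(A_1)$] $\mu(Q_h)=O(V(h))$ as $h\to\infty$.
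\item[$(A_2)$] For each $s\in\R$ there are $C>0$ and a bounded interval $J$ such that $\mu(A+s)\le C\mu(A)$ and $\nu(A+s)\le C\nu(A)$ whenever $A\cap J=\emptyset$.
\end{itemize}
Applying $(A_2)$ on each half-line gives $V(h+s)=O(V(h))$ for fixed $s$.

We call $\psi\ge0$ \emph{ergodic} if $\int_{Q_h}\psi\dd\mu=o(V(h))$, and we put
\[
\I=\{A\subset\R:\one_A\text{ is ergodic}\}.
\]

\begin{definition}\cite{LCL}
Let $\Oo^p(\mathbb{Y})$ consist of the functions $f$ for which $\|f\|^p$ is ergodic. Let $\Oo^p_D$ consist of the processes $X$ for which $d^p_{BL}(\law X(\cdot),\delta_0)$ is ergodic. The Besicovitch $(\mu,\nu)$-pseudo almost periodic classes are
\begin{gather*}
B^p_{PAP}(\mathbb{Y})=B^p_{AP}(\mathbb{Y})+\Oo^p(\mathbb{Y}),\\
SB^p_{PAP}=B^p_{PAP}(\mathcal{L}^p(\Omega,\mathbb{X})),\qquad DB^p_{PAP}=DB^p_{AP}+\Oo^p_D.
\end{gather*}
\end{definition}

Every statement below about $\mathbb{Y}$-valued functions therefore applies to processes in $p$-th mean. We often omit $\mathbb{Y}$ from the notation.

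\begin{lemma}\label{l1}
Outside some interval $Q_{R_0}$, the measure $\mu$ has a Lebesgue density $\rho$. Moreover, for each $L>0$ there is $C_L$ such that
\[
|A|\,\mu(J)\le C_L\,\mu(A)
\]
for all intervals $J$ of length $L$ sufficiently far from the origin and all $A\subset J$.
\end{lemma}
\begin{proof}
Let $T_k$ be the set of $s$ such that $\int\varphi(t-s)\dd\mu(t)\le k\int\varphi\dd\mu$ for every continuous $\varphi\ge0$ with compact support in $Q_k^c$. These sets are closed, and they cover $\R$ by $(A_2)$. By Baire's theorem, some $T_k$ contains an interval $[a-\varepsilon,a+\varepsilon]$. For $|s|\le\varepsilon$ and Borel sets $A$ far from the origin, regularity and $(A_2)$ give
\[
\mu(A+s)\le k\mu(A-a)\le C\mu(A).
\]
By iteration, there is $C'$ such that $\mu(A)/C'\le\mu(A+s)\le C'\mu(A)$ for $|s|\le L$ and all Borel sets $A$ far from the origin. Now
\[
\int_{-L}^L\mu(A+s)\dd s=\int_\R|(t-A)\cap Q_L|\dd\mu(t).
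\]
The right side vanishes if $|A|=0$, and it is at least $|A|\mu(J)$ if $A\subset J$. This proves both assertions for Borel sets. They extend to Lebesgue sets, each of which lies between two Borel sets that differ by a set of Lebesgue measure zero.
\end{proof}

We set $\rho=0$ on $Q_{R_0}$ when no density is given there.

\begin{lemma}\label{l2}
\begin{itemize}
\item[(i)] If $\psi$ is bounded and ergodic, so are its translates, and so is $\psi*q$ for every probability density $q$.
\item[(ii)] If $\psi_1,\psi_2,\dots$ are ergodic, then $\sum_k\psi_k\one_{Q_{R_k}^c}$ is ergodic whenever $R_k\uparrow\infty$ sufficiently fast.
\item[(iii)] If $\psi$ is ergodic, there is $A\in\I$ such that $\psi(t)\to0$ as $|t|\to\infty$ outside $A$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By $(A_2)$,
\[
\int_{Q_h}\psi(t-s)\dd\mu(t)\le O(1)+C\int_{Q_{h+|s|}}\psi\dd\mu=o(V(h)).
\]
By $(A_1)$, the left side is $O(V(h))$ uniformly in $s$. Integrate against $q(s)\dd s$ and use dominated convergence.

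(ii) Take $R_k$ so large that $\int_{Q_h}\psi_k\dd\mu\le2^{-k}V(h)$ for $h\ge R_k$. Then apply dominated convergence to the sum over $k$.

(iii) Apply (ii) to the indicators of the sets $\{\psi>1/k\}$, which belong to $\I$.
\end{proof}

The model considered in Section 4 is the NN of \cite{LCL}:
\begin{align}\label{nn}
\mathrm{d}x_i(t)={}&\Big[-k_i(t)x_i(t)+\sum_{j=1}^nc_{ij}(t)f_j(x_j(t))+\sum_{j=1}^nd_{ij}(t)g_j(x_j(t-\eta_{ij}(t)))\nonumber\\
&+I_i(t)\Big]\dd t+\sum_{j=1}^nU_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))\dd w_j(t),\qquad 1\le i\le n.
\end{align}
The coefficients and delays are deterministic. The process $w$ is a two-sided standard Brownian motion in $\R^n$. Its increments before time $t$ are $\mathcal{F}_t$-measurable, and those after time $t$ are independent of $\mathcal{F}_t$.

\section{Uniqueness and collapse of the decomposition}

We first introduce an upper mean that ignores the sets in $\I$.

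\begin{definition}
For locally integrable $\varphi\ge0$ and for $f:\R\to\mathbb{Y}$, let
\[
K(\varphi)=\inf_{A\in\I}\M(\varphi\one_{A^c}),\qquad [f]_p=K(\|f\|^p)^{1/p}.
\]
The \emph{overlap constant} of $(\mu,\nu)$ is $\kappa=K(1)=\inf_{A\in\I}\dens(A^c)$.
\end{definition}

The infimum is attained: for a minimizing sequence $A_k$, take $\bigcup_k(A_k\setminus Q_{R_k})$ as in Lemma \ref{l2}(ii). The functional $K$ is monotone and positively homogeneous, and $K\le\M$. It is translation invariant by Lemma \ref{l2}(i), and it vanishes on ergodic functions by Lemma \ref{l2}(iii). Since $\I$ is closed under finite unions, $K$ is subadditive and $[\cdot]_p$ satisfies the triangle inequality.

In particular, $[f]_p\le\dist(f,\Oo^p)$. If $f$ is bounded, then $f\one_A\in\Oo^p$ for every $A\in\I$. Hence
\begin{equation}\label{quot}
[f]_p=\dist(f,\Oo^p)\qquad\text{for bounded }f.
\end{equation}

\begin{lemma}\label{l3}
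If $\varphi\ge0$ is bounded and $q$ is a probability density, then $K(\varphi*q)=K(\varphi)$.
\end{lemma}
\begin{proof}
Put $\check q(s)=q(-s)$. For bounded $\chi\ge0$, the integrals over $Q_h$ of $\varphi(t-s)\chi(t)$ and $\varphi(t)\chi(t+s)$ differ by $O(\min\{|s|,h\})$. Integrating against $q(s)\dd s$ gives
\begin{equation}\label{adj}
\M\big((\varphi*q)\chi\big)=\M\big(\varphi\,(\chi*\check q)\big).
\end{equation}
Let $A\in\I$. By Lemma \ref{l2}(i), the functions $(\varphi\one_A)*q$ and $\varphi\,(\one_A*\check q)$ are ergodic. Therefore \eqref{adj} yields
\begin{align*}
K(\varphi*q)&\le\M\big((\varphi\one_{A^c})*q\big)=\M(\varphi\one_{A^c}),\\
K(\varphi)&\le\M\big(\varphi\,(\one_{A^c}*\check q)\big)=\M\big((\varphi*q)\one_{A^c}\big).
\end{align*}
Take the infimum over $A$ in both lines.
\end{proof}

\begin{theorem}\label{t1}
For every $g\in B^p(\mathbb{Y})$,
\begin{equation}\label{main}
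\dist(g,\Oo^p)=[g]_p=\kappa^{1/p}\|g\|_{B^p}.
\end{equation}
Consequently, the following alternative holds.
\begin{itemize}
\item[(i)] If $\kappa>0$ and $f=g+z$ with $g\in B^p$ and $z\in\Oo^p$, then $f$ determines $g$ modulo null functions, and $\|g\|_{B^p}\le\kappa^{-1/p}\|f\|_{B^p}$. The constant is optimal, and $B^p+\Oo^p$ is closed under $\|\cdot\|_{B^p}$.
\item[(ii)] If $\kappa=0$, then every bounded function belongs to $B^p+\Oo^p$. Modulo a null function, its first component can be any prescribed Bohr almost periodic function.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose first that $g$ is Bohr almost periodic. Then so is $\varphi=\|g\|^p$, and $\varphi*(L^{-1}\one_{[0,L]})$ converges uniformly to the constant $\M(\varphi)$ as $L\to\infty$. Lemma \ref{l3} gives $K(\varphi)=\kappa\M(\varphi)$. Together with \eqref{quot}, this is \eqref{main}. All three terms of \eqref{main} are continuous for $\|\cdot\|_{B^p}$, so the identity extends to $B^p$.

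(i) Uniqueness, the bound and its optimality follow from \eqref{main}. Suppose that $g_k\in B^p$, $z_k\in\Oo^p$ and $\|f-g_k-z_k\|_{B^p}\to0$. By the bound, $(g_k)$ is a Cauchy sequence, so it has a limit $g\in B^p$. Put $u=f-g$, so that $\|u-z_k\|_{B^p}\to0$. By Lemma \ref{l2}(ii), the function $\psi=\sum_k\|2z_k\|^p\one_{Q_{R_k}^c}$ is ergodic for suitable $R_k$. Let $N=\{\|u\|^p>\psi\}$. Then $u\one_{N^c}\in\Oo^p$. On $N\setminus Q_{R_k}$ we have $\|u\|\le2\|u-z_k\|$, so $u\one_N$ is null. Thus $f=(g+u\one_N)+u\one_{N^c}\in B^p+\Oo^p$.

(ii) Take $A\in\I$ with $\dens(A^c)=0$. For bounded $f$ and Bohr almost periodic $g$, write $f=\big(g+(f-g)\one_{A^c}\big)+(f-g)\one_A$.
\end{proof}

\begin{remark}
Hypothesis $(A_2)$ cannot be dropped. For $\mu=\nu=\one_{\{\sin t>0\}}\dd t$ we have $\kappa=1/2$, but $\min\{\sin t,0\}$ belongs to $B^p\cap\Oo^p$.
\end{remark}

We next compute $\kappa$ from the measures. Consider even functions $\R\to[0,\infty)$ that are nonincreasing in $|t|$. Let $\mathcal{U}$ consist of those with $\int u\dd t\le1$, and let $\mathcal{V}$ consist of those with $\int v\dd\nu\le1$.

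\begin{theorem}\label{t2}
The overlap constant is
\[
\kappa=\lim_{\Lambda\to\infty}\ \lim_{R\to\infty}\ \sup_{u\in\mathcal{U},\,v\in\mathcal{V}}\ \int_{|t|>R}\min\{u(t),\Lambda v(t)\rho(t)\}\dd t .
\]
\end{theorem}
\begin{proof}
Denote the supremum by $S(\Lambda,R)$. It lies in $[0,1]$, increases with $\Lambda$ and decreases with $R$. So the iterated limit $S^*$ exists. Take $R\ge R_0$ with $V(R)>0$. For measurable $\phi:Q_R^c\to[0,1]$, extended by zero to $Q_R$, let
\[
a(\phi)=\sup_{h>R}\frac1{2h}\int_{Q_h\setminus Q_R}(1-\phi)\dd t,\qquad
b(\phi)=\sup_{h>R}\frac1{V(h)}\int_{Q_h}\phi\dd\mu .
\]
The level sets of $u\in\mathcal U$ and $v\in\mathcal V$ are symmetric intervals. Integrating over the levels gives
\[
a(\phi)=\sup_{u\in\mathcal U}\int_{Q_R^c}(1-\phi)u\dd t,\qquad b(\phi)=\sup_{v\in\mathcal V}\int_{Q_R^c}\phi v\rho\dd t .
\]
In particular, $v\rho$ is integrable on $Q_R^c$, by $(A_1)$. Also,
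\[
\int_{Q_R^c}\min\{u,\Lambda v\rho\}\dd t=\min_\phi\int_{Q_R^c}\big((1-\phi)u+\Lambda\phi v\rho\big)\dd t .
\]
The functions $\phi$ form a weak$^*$ compact convex subset of $\mathcal L^\infty(Q_R^c)$. The last integral is affine and weak$^*$ continuous in $\phi$, and affine on the convex set $\mathcal U\times\mathcal V$. Under these conditions the minimax theorem \cite{Fan} allows us to exchange $\sup$ and $\min$. Thus
\begin{equation}\label{mm}
S(\Lambda,R)=\min_\phi\big(a(\phi)+\Lambda b(\phi)\big).
\end{equation}
Taking $\phi=\one_{A\setminus Q_R}$ with $A\in\I$ and letting $R\to\infty$, we obtain $S^*\le\dens(A^c)$. Hence $S^*\le\kappa$.

Conversely, use \eqref{mm} with $\Lambda=2^k$ and $R$ large. This gives $\phi_k:\R\to[0,1]$ with
\[
\M(1-\phi_k)\le S^*+1/k,\qquad \int_{Q_h}\phi_k\dd\mu\le2^{1-k}V(h)\quad\text{for all }h.
\]
Choose $T_k\uparrow\infty$ such that the mean of $1-\phi_k$ over $Q_h$ is at most $S^*+2/k$ for $h\ge T_k$. Put $\phi=\sup_k\phi_k\one_{Q_{T_{k+1}}}$. Each term has bounded support and the bounds $2^{1-k}$ are summable, so $\phi$ is ergodic by dominated convergence. If $T_k\le h\le T_{k+1}$, then $\phi\ge\phi_k$ on $Q_h$. Therefore $\kappa\le K(\phi)+\M(1-\phi)\le S^*$.
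\end{proof}

No optimization is needed to decide between the two cases of Theorem \ref{t1}. For integers $m,l\ge0$, put
\begin{gather*}
D_m=\{t:2^m\le|t|<2^{m+1}\},\qquad G_l=\{t:2^l\le V(|t|)<2^{l+1}\},\\
C_{ml}=D_m\cap G_l,\qquad H_{ml}=2^{-(m+l)/2}\int_{C_{ml}}\sqrt{\rho(t)}\dd t .
\end{gather*}
Each of the families $(D_m)$ and $(G_l)$ partitions the complement of a bounded set into bounded sets. Write $m\sim l$ if $C_{ml}\ne\emptyset$. Along such pairs, $m\to\infty$ if and only if $l\to\infty$. By $(A_1)$, $\mu(G_l)=O(2^l)$. Summing geometric series shows that
\begin{equation}\label{blocks}
\begin{aligned}
\dens(A)=0&\iff|A\cap D_m|=o(2^m),\\
A\in\I&\iff\mu(A\cap G_l)=o(2^l).
\end{aligned}
\end{equation}

\begin{theorem}\label{t3}
Let $\alpha_m=\sum_lH_{ml}^2$ and $\beta_l=\sum_mH_{ml}^2$. Then $\kappa=0$ if and only if $\alpha_m\to0$ and $\beta_l\to0$.
\end{theorem}
\begin{proof}
Suppose that $A\in\I$ and $\dens(A^c)=0$. The Cauchy--Schwarz inequality on $C_{ml}\setminus A$ and on $C_{ml}\cap A$ gives
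\[
H_{ml}^2\le2\,\frac{|C_{ml}\setminus A|}{2^m}\,\frac{\mu(C_{ml})}{2^l}+2\,\frac{|C_{ml}|}{2^m}\,\frac{\mu(C_{ml}\cap A)}{2^l}.
\]
Summing over $l$, and then separately over $m$, we find
\begin{align*}
\alpha_m&\le C\,2^{-m}|D_m\setminus A|+C\max_{l\sim m}2^{-l}\mu(G_l\cap A),\\
\beta_l&\le C\max_{m\sim l}2^{-m}|D_m\setminus A|+C\,2^{-l}\mu(G_l\cap A),
\end{align*}
where an empty maximum is zero. Both bounds tend to zero by \eqref{blocks}.

Conversely, suppose that $\alpha_m\to0$ and $\beta_l\to0$. We may ignore the finitely many cells that meet $Q_{R_0}$. For $\theta>0$, the set $Z_{ml}=\{t\in C_{ml}:\sqrt{\rho(t)}>\theta2^{(l-m)/2}\}$ satisfies
\begin{equation}\label{cell}
2^{-m}|Z_{ml}|\le H_{ml}/\theta,\qquad 2^{-l}\mu(C_{ml}\setminus Z_{ml})\le\theta H_{ml}.
\end{equation}
We choose $\theta$ separately for each cell. If $H_{ml}=0$, take $\theta=1$. Otherwise the inner radius of $C_{ml}$ equals that of $G_l$ or that of $D_m$. In the first case take $\theta=\alpha_m^{1/2}/H_{ml}$; this case occurs at most once for each $l$. In the remaining case take $\theta=H_{ml}/\beta_l^{1/2}$; this case occurs at most once for each $m$. For $Z=\bigcup Z_{ml}$ and large $m,l$, summing \eqref{cell} gives
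\[
2^{-m}|Z\cap D_m|\le\alpha_m^{1/2}+\max_{l\sim m}\beta_l^{1/2},\qquad
2^{-l}\mu(G_l\setminus Z)\le\beta_l^{1/2}+\max_{m\sim l}\alpha_m^{1/2}.
\]
By \eqref{blocks}, $\dens(Z)=0$ and $Z^c\in\I$. Hence $\kappa=0$.
\end{proof}

We now turn to the wider classes of \cite{LCL}. Call a set $S$ \emph{slow} if $\dens(S\triangle(S+\tau))=0$ for every $\tau$. The complement of a slow set is slow, and the indicator of a slow set belongs to $B^p_{AP}$.

\begin{lemma}\label{l4}
Every $A\in\I$ is contained in a slow set $S\in\I$.
\end{lemma}
\begin{proof}
Let $S_k$ be the union of the intervals $J=[j2^k,(j+1)2^k)$, $j\in\mathbb Z$, with $|A\cap J|\ge1$. By Lemma \ref{l1}, for fixed $k$,
\[
\mu(S_k\cap Q_h)\le O(1)+C_{2^k}\,\mu(A\cap Q_{h+2^k})=o(V(h)).
\]
By Lemma \ref{l2}(ii), there are $R_k\in2^k\mathbb{N}$, increasing to infinity, such that
\[
S'=\bigcup_kS_k\cap(Q_{R_{k+1}}\setminus Q_{R_k})\in\I .
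\]
Up to endpoints, $Q_{R_{k+1}}\setminus Q_{R_k}$ is tiled by intervals of the above form of length $2^k$. This gives a tiling of $Q_{R_1}^c$ in which only $o(h)$ tiles meet $Q_h$, and $S'$ is a union of tiles. Each tile contributes at most $1$ to the measure of $A\setminus S'$ and at most $|\tau|$ to that of $S'\triangle(S'+\tau)$. Both sets therefore have density zero, and $S=S'\cup A$ is as required.
\end{proof}

\begin{lemma}\label{l5}
Let $S$ be slow, and let $e$ be a unit vector. If $f(t)=\one_S(t)\cos(t^2)e$ belongs to $B^p_{AP}$, or to $DB^p_{AP}$ as a deterministic process, then $\dens(S)=0$.
\end{lemma}
\begin{proof}
Suppose that $\dens(S)=4\varepsilon>0$, and let $\tau\ne0$. We have
\[
|\cos((t+\tau)^2)-\cos(t^2)|=2\,|\sin(\tau t+\tau^2/2)|\,|\sin(t^2+\tau t+\tau^2/2)| .
\]
Both phases are uniformly distributed modulo $\pi$. Hence each sine has modulus less than $\varepsilon$ on a set of density $\frac2\pi\arcsin\varepsilon\le\varepsilon$. Since $S$ is slow, $\|f(t+\tau)-f(t)\|\ge2\varepsilon^2$ on a set of upper density at least $2\varepsilon$. The same bound holds for the laws, because $d_{BL}(\delta_a,\delta_b)\ge1\wedge\|a-b\|$. These bounds do not depend on $\tau\ne0$, so $f$ belongs to neither class.
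\end{proof}

The next result shows that the two components can be separated by cutting the time axis.

\begin{theorem}\label{t4}
\begin{itemize}
\item[(i)] A bounded function $f$ belongs to $B^p_{PAP}$ if and only if $f\one_{S^c}\in B^p_{AP}$ for some slow $S\in\I$.
\item[(ii)] A process $X$ belongs to $DB^p_{PAP}$ if and only if $X\one_{S^c}\in DB^p_{AP}$ for some slow $S\in\I$.
\end{itemize}
In particular, membership of $DB^p_{PAP}$ depends only on the one-dimensional laws, and an adapted member has a decomposition with adapted components.
\end{theorem}
\begin{proof}
The conditions are sufficient because $f\one_S\in\Oo^p$ and $X\one_S\in\Oo^p_D$.

Let $f=g+z$ with $g\in B^p_{AP}$ and $z\in\Oo^p$. By Lemmas \ref{l2}(iii) and \ref{l4}, $z(t)\to0$ outside a slow set $S\in\I$. Put $F=f\one_{S^c}$ and fix $\tau$. If $t$ and $t+\tau$ both lie outside $S$, then
\[
\|F(t+\tau)-F(t)\|\le\|g(t+\tau)-g(t)\|+o(1)\qquad(|t|\to\infty).
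\]
If both lie in $S$, the left side is zero. The remaining $t$ form a set of density zero, on which the left side is bounded. Hence $\|F(\cdot+\tau)-F\|_{B^p}\le\|g(\cdot+\tau)-g\|_{B^p}$ for every $\tau$, and $F\in B^p_{AP}$.

Now let $X=X_1+X_2$ with $X_1\in DB^p_{AP}$ and $X_2\in\Oo^p_D$. By \eqref{bl} and the same lemmas, $d_{BL}(\law X(t),\law X_1(t))\to0$ outside a slow set $S\in\I$. The three cases above apply with the bounded metric $d_{BL}$ in place of the norm. They show that every $\varepsilon$-almost period of $X_1$ in distribution is one of $X\one_{S^c}$.
\end{proof}

\begin{theorem}\label{t5}
The following statements are equivalent:
\begin{itemize}
\item[(a)] $\kappa=0$;
\item[(b)] every bounded function $\R\to\mathbb Y$ belongs to $B^p_{PAP}(\mathbb Y)$;
\item[(c)] every process belongs to $DB^p_{PAP}$;
\item[(d)] the function $\cos(t^2)$ belongs to $B^p_{PAP}(\R)$.
\end{itemize}
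\end{theorem}
\begin{proof}
If $\kappa=0$, take $S\in\I$ with $\dens(S^c)=0$. This set is slow, and Theorem \ref{t4} gives (b), (c) and (d). Conversely, under any of these three statements, Theorem \ref{t4} applies to $\cos(t^2)e$. It gives a slow set $S\in\I$ for which $\one_{S^c}\cos(t^2)e$ belongs to $B^p_{AP}$ or $DB^p_{AP}$. By Lemma \ref{l5}, $\dens(S^c)=0$.
\end{proof}

Thus the wider classes collapse under the same condition as the classical one. Uniqueness is more restrictive for them.

\begin{theorem}\label{t6}
The following statements are equivalent:
\begin{itemize}
\item[(a)] if $g+z=g'+z'$ with bounded $g,g'\in B^p_{AP}(\mathbb Y)$ and $z,z'\in\Oo^p(\mathbb Y)$, then $g-g'$ is null;
\item[(b)] every bounded member of $B^p_{PAP}(\mathbb Y)$ belongs to $B^p_{AP}(\mathbb Y)$;
\item[(c)] if $X_1+X_2=X_1'+X_2'$ with $X_1,X_1'\in DB^p_{AP}$ and $X_2,X_2'\in\Oo^p_D$, then $d_{BL}(\law X_1(\cdot),\law X_1'(\cdot))$ is null;
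\item[(d)] $DB^p_{PAP}=DB^p_{AP}$;
\item[(e)] every set in $\I$ has density zero;
\item[(f)] $\displaystyle\lim_{\varepsilon\downarrow0}\,\limsup_{m\to\infty}\,2^{-m}\sum_l\sup\{|A|:A\subset C_{ml},\ \mu(A)\le\varepsilon2^l\}=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Under (e), every bounded ergodic function is null, by Lemma \ref{l2}(iii). This gives (a) and, by \eqref{bl}, also (c). The set $S$ in Theorem \ref{t4} then has density zero, which gives (b) and (d).

If (e) fails, Lemma \ref{l4} provides a slow set $S\in\I$ with $\dens(S)>0$. The function $\one_Se$ may serve as either component, so (a) and (c) fail. The function $\one_S\cos(t^2)e$ belongs to $\Oo^p$ and, as a deterministic process, to $\Oo^p_D$. By Lemma \ref{l5}, (b) and (d) fail.

If $A\in\I$ and $\varepsilon>0$, then $\mu(A\cap G_l)\le\varepsilon2^l$ for all large $l$. So (f) implies (e), by \eqref{blocks}. Finally, suppose that (f) fails. Then there are $c>0$, $m_k\uparrow\infty$ and sets $A_k\subset D_{m_k}$ such that $|A_k|\ge c2^{m_k}$ and $\mu(A_k\cap G_l)\le2^{-k}2^l$ for all $l$. Each $A_k$ meets only finitely many $G_l$. By \eqref{blocks} and dominated convergence, $\bigcup_kA_k$ belongs to $\I$ and has positive upper density. So (e) fails.
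\end{proof}

\section{Besicovitch pseudo almost periodic solutions in square mean}

In this section $p=2$, the symbol $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\Var x(t)=E|x(t)-Ex(t)|^2$. Collect the coefficients and delays of \eqref{nn} in one vector
\[
a=(k_i,c_{ij},d_{ij},I_i,U_{ij},\eta_{ij},r_{ij})_{i,j}.
\]
A superscript $+$ denotes the supremum of the modulus, and $k_i^-=\inf_t k_i(t)$. We assume the following.
\begin{itemize}
\item[$(H_1)$] The entries of $a$ are bounded and belong to $B^2_{PAP}(\R)$. The delays take values in an interval $[0,r^*]$, and $k_i^->0$.
\item[$(H_2)$] The functions $f_j,g_j,\delta_j$ are Lipschitz, with constants $L_j^f,L_j^g,L_j^\delta$.
\item[$(H_3)$] $\theta(0)<1$, where, for $0\le\gamma<\min_ik_i^-$,
\[
\theta(\gamma)=e^{\gamma r^*}\max_i\bigg\{\frac{\sum_j(c_{ij}^+L_j^f+d_{ij}^+L_j^g)}{k_i^--\gamma}+\bigg(\frac{\sum_j(U_{ij}^+L_j^\delta)^2}{2(k_i^--\gamma)}\bigg)^{1/2}\bigg\}.
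\]
\end{itemize}
By the Cauchy--Schwarz inequality, $(H_3)$ follows from the hypothesis of the same name in \cite{LCL} with $p=2$.

Let $\Pi$ be the compact box defined by $k_i^-\le k_i\le k_i^+$, by $|c_{ij}|\le c_{ij}^+$ and the analogous bounds on $d_{ij},I_i,U_{ij}$, and by $0\le\eta_{ij},r_{ij}\le r^*$. Fix $\gamma>0$ with $2\gamma\le\min_ik_i^-$ and $\theta(\gamma)<1$. Put
\[
q(s)=2\gamma e^{-2\gamma s}\one_{\{s>0\}},\qquad N_t(y)=\max_i\sup_{s\le t}e^{-\gamma(t-s)}\big(E|y_i(s)|^2\big)^{1/2}.
\]
Below, $C$ denotes constants that depend only on $n,\Pi,\gamma$ and the functions $f_j,g_j,\delta_j$. In particular, they do not depend on $\mu$ or $\nu$. A \emph{bounded solution} is an adapted solution on $\R$ that is continuous and bounded in square mean. The next lemma is the standard contraction estimate in the form that we need.

\begin{lemma}\label{l6}
For every measurable $a':\R\to\Pi$, system \eqref{nn} with coefficients $a'$ has a unique bounded solution $x[a']$, and $E|x[a'](t)|^2\le C$. Let $y$ be a bounded solution of the same system with an additional term $\beta\dd t+\Gamma\dd w$, where $\beta$ and $\Gamma$ are adapted and bounded in square mean. Then
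\[
N_t(y-x[a'])^2\le C\big((E|\beta|^2+E|\Gamma|^2)*q\big)(t).
\]
\end{lemma}
\begin{proof}
Write the system as $\mathrm{d}y_i=(-k_i'y_i+\Theta_i(t,y))\dd t+\sum_j\Xi_{ij}(t,y)\dd w_j$. Its bounded solutions are the fixed points of
\[
(\Psi y)_i(t)=\int_{-\infty}^te^{-\int_s^tk_i'(u)\dd u}\Big(\Theta_i(s,y)\dd s+\sum_j\Xi_{ij}(s,y)\dd w_j(s)\Big).
\]
Minkowski's inequality and the It\^o isometry give $N_t(\Psi y-\Psi y')\le\theta(\gamma)N_t(y-y')$. Taking the supremum over $t$ shows that $\Psi$ is a contraction for the norm $\max_i\sup_t(E|y_i(t)|^2)^{1/2}$. This proves the first assertion.

In the second assertion, $y=\Psi y+b$, where $b$ is the same integral with $\beta,\Gamma$ in place of $\Theta,\Xi$. Hence $N_t(y-x[a'])\le N_t(b)/(1-\theta(\gamma))$. By the Cauchy--Schwarz inequality and the It\^o isometry,
\[
E|b(s)|^2\le C\int_{-\infty}^se^{-2\gamma(s-u)}\big(E|\beta(u)|^2+E|\Gamma(u)|^2\big)\dd u .
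\]
Multiply by $e^{-2\gamma(t-s)}$ and take the supremum over $s\le t$.
\end{proof}

\begin{lemma}\label{l7}
Let $\mathbb{H}$ be a real Hilbert space. Suppose that $X:\R\to\mathbb{H}$ is bounded and that $\sup_t|\langle X(t),X(t+s)\rangle|\to0$ as $s\to\infty$. Then $\M(|\langle X,Y\rangle|)=0$ for every $Y\in B^2_{AP}(\mathbb{H})$.
\end{lemma}
\begin{proof}
We may assume that $\|X\|\le1$. Choose $\varepsilon$-almost periods $\tau_1,\dots,\tau_m$ of $Y$ so far apart that $|\langle X(t+\tau_i),X(t+\tau_j)\rangle|\le1/m$ for $i\ne j$ and all $t$. For any choice of signs, $\|\sum_j\pm X(t+\tau_j)\|^2\le2m$. With $\varphi=|\langle X,Y\rangle|$, it follows that
\[
\frac1m\sum_j\varphi(t+\tau_j)\le\sqrt{2/m}\,\|Y(t)\|+\frac1m\sum_j\|Y(t+\tau_j)-Y(t)\| .
\]
The integral of the left side over $Q_{h+\max_j|\tau_j|}$ is at least $\int_{Q_h}\varphi\dd t$. Hence $\M(\varphi)\le\sqrt{2/m}\,\|Y\|_{B^2}+\varepsilon$. Let $m\to\infty$ and $\varepsilon\to0$.
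\end{proof}

Let $\bar x[a']$ be the bounded solution obtained when all $U'_{ij}$ are replaced by zero. It is deterministic. The noise along this solution is the matrix
\[
\sigma[a']_{ij}(t)=U'_{ij}(t)\,\delta_j\big(\bar x[a']_j(t-r'_{ij}(t))\big).
\]
By $(H_1)$, $a=a^1+a^0$ with $a^1\in B^2_{AP}$ and $a^0\in\Oo^2$. We replace $a^1$ by its nearest-point projection onto $\Pi$. This projection is $1$-Lipschitz, so it preserves membership of $B^2_{AP}$ and of $B^2$, and it does not increase $|a-a^1|$. Thus we may and do assume that $a^1$ takes values in $\Pi$.

\begin{theorem}\label{t7}
Assume $(H_1)$--$(H_3)$. Let $x=x[a]$, $\bar x=\bar x[a]$, $\sigma=\sigma[a]$ and $\Delta=\dist(x,SB^2_{PAP})$.
\begin{itemize}
\item[(i)] We have $\Delta^2=K(\Var x)$ and $C^{-1}[\sigma]_2\le\Delta\le C[\sigma]_2$.
\item[(ii)] The solution $x$ belongs to $SB^2_{PAP}$ if and only if $[\sigma]_2=0$. In that case $x-\bar x$ is the sum of a null process and a process in $\Oo^2$.
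\item[(iii)] If $a^1$ belongs to the classical space $B^2$, then
\[
\Delta^2=\kappa\,\M(\Var x[a^1]),
\]
and $x\in SB^2_{PAP}$ if and only if $\kappa=0$ or $\sigma[a^1]$ is null.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: dependence on the coefficients.} Let $a',a''$ take values in $\Pi$. The equation and the uniform bound give $E|x[a''](t)-x[a''](s)|^2\le C|t-s|$. Hence $x[a'']$ solves the system with coefficients $a'$ up to terms satisfying $E|\beta|^2+E|\Gamma|^2\le C|a'-a''|$. By Lemma \ref{l6},
\[
N_t(x[a']-x[a''])^2\le C(|a'-a''|*q)(t).
\]
The same estimates hold for the noiseless solutions. Let $F[a']$ be any one of
\[
Ex[a'],\qquad(\Var x[a'])^{1/2},\qquad\bar x[a'],\qquad\sigma[a'].
\]
Then $F[a']$ is bounded, and
\begin{equation}\label{dep}
|F[a']-F[a'']|^2\le C\big(|a'-a''|+|a'-a''|*q\big).
\end{equation}
Moreover, $F[a'(\cdot+\tau)]=F[a'](\cdot+\tau)$. Indeed, the solution is the limit of Picard iterates, and the law of the Brownian increments is invariant under time shifts.

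Since $|a^0|\le\varepsilon+|a^0|^2/\varepsilon$ for every $\varepsilon>0$, the function $|a^0|$ is ergodic by $(A_1)$. So \eqref{dep} and Lemma \ref{l2}(i) give $F[a]-F[a^1]\in\Oo^2$. Applying \eqref{dep} to $a^1$ and its translates, and using \eqref{adj} with $\chi=1$, we get $F[a^1]\in B^2_{AP}$. In particular, $Ex$ and $\bar x$ belong to $B^2_{PAP}$.

In the same way, \eqref{dep} shows that $F$ sends Bohr almost periodic coefficients to Bohr almost periodic functions. If $a^1\in B^2$, approximate it by such coefficients and project them onto $\Pi$. This gives $F[a^1]\in B^2$.

\emph{Step 2: the distance formula.} Put $X=x-Ex$ and $\Sigma_{ij}(t)=U_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))$. Fix $t_0$, and let $x'$ be the bounded solution with $U$ replaced by $U\one_{(t_0,\infty)}$. Its Picard iterates involve only the increments of $w$ after $t_0$, so $x'$ is independent of $\mathcal{F}_{t_0}$. Lemma \ref{l6}, with $\Gamma=\Sigma\one_{(-\infty,t_0]}$, gives $E|x(t)-x'(t)|^2\le Ce^{-2\gamma(t-t_0)}$ for $t\ge t_0$. Therefore
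\[
|E(X(t)\cdot X(t_0))|=|E((x(t)-x'(t))\cdot X(t_0))|\le Ce^{-\gamma(t-t_0)} .
\]
So Lemma \ref{l7} applies to $X$ in $\mathbb H=\mathcal{L}^2(\Omega,\R^n)$. Let $Y\in B^2_{AP}(\mathbb H)$ and $Z\in\Oo^2(\mathbb H)$. Since
\[
E|x-Y|^2=\Var x+E|Ex-Y|^2-2E(X\cdot Y),
\]
we obtain
\[
K(\Var x)\le[x-Y]_2^2=[x-Y-Z]_2^2\le\|x-Y-Z\|_{B^2}^2 .
\]
Thus $K(\Var x)\le\Delta^2$. On the other hand, $Ex\in B^2_{PAP}$, so \eqref{quot} gives $\Delta^2\le\dist(X,\Oo^2)^2=K(\Var x)$.

\emph{Step 3: comparison with the noise.} Put $D=x-\bar x$ and $\phi=E|\Sigma|^2$. We apply Lemma \ref{l6} twice. First regard $\bar x$ as a perturbed solution of the noisy system, and then regard $x$ as a perturbed solution of the noiseless one. This gives
\begin{equation}\label{two}
N_t(D)^2\le C(|\sigma|^2*q)(t),\qquad N_t(D)^2\le C(\phi*q)(t).
\end{equation}
By the first inequality and Lemma \ref{l3},
\begin{equation}\label{up}
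K(\Var x)\le[D]_2^2\le C[\sigma]_2^2 .
\end{equation}

For the opposite bound, write $\mathrm{d}D=\beta\dd t+\Sigma\dd w$. By $(H_2)$ and \eqref{two}, $E|\beta|^2\le C_1\,\phi*q$ for a constant $C_1>0$. Subtracting expectations, we have
\[
\int_t^{t+\varepsilon}\Sigma\dd w=X(t+\varepsilon)-X(t)-\int_t^{t+\varepsilon}(\beta-E\beta)\dd s .
\]
The It\^o isometry now yields
\[
\int_t^{t+\varepsilon}\phi\dd s\le3\Var x(t+\varepsilon)+3\Var x(t)+3C_1\varepsilon\int_t^{t+\varepsilon}\phi*q\dd s .
\]
Apply $K$ to both sides. Lemma \ref{l3} and translation invariance give
\[
\varepsilon K(\phi)\le6K(\Var x)+3C_1\varepsilon^2K(\phi).
\]
With $\varepsilon=1/(6C_1)$, we obtain $K(\phi)\le CK(\Var x)$. Finally, $|\sigma(t)|^2\le2\phi(t)+CN_t(D)^2$. By \eqref{two} and Lemma \ref{l3}, $[\sigma]_2^2\le CK(\phi)$. This proves (i).

\emph{Step 4: the remaining assertions.} If $x\in SB^2_{PAP}$, then $[\sigma]_2=0$ by (i). Conversely, if $[\sigma]_2=0$, then $[D]_2=0$ by \eqref{up}. The infimum defining $K$ is attained, so $D\one_{A^c}$ is null for some $A\in\I$, while $D\one_A\in\Oo^2$. Since $\bar x\in B^2_{PAP}$, this proves (ii).

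If $a^1\in B^2$, then Step 1 and Theorem \ref{t1} give $[F[a]]_2^2=\kappa\|F[a^1]\|_{B^2}^2$. Taking $F=(\Var x)^{1/2}$ and $F=\sigma$ proves (iii).
\end{proof}

Pseudo almost periodicity in mean implies pseudo almost periodicity in distribution \cite[Theorem 3.2]{LCL}. For bounded processes and $p=2$, we can now decide the converse.

\begin{corollary}\label{c1}
On a probability space carrying a two-sided Brownian motion, every bounded real process in $DB^2_{PAP}$ belongs to $SB^2_{PAP}$ if and only if $\kappa=0$.
\end{corollary}
\begin{proof}
If $\kappa=0$, use Theorem \ref{t5}. For the converse, the bounded solution of $\mathrm{d}x=-x\dd t+\mathrm{d}w$ has a constant law with variance $1/2$. It belongs to $DB^2_{AP}$, and Theorem \ref{t7} gives $\Delta^2=\kappa/2$.
\end{proof}

\section{Examples}

In the first two examples $\mu=\nu=\rho\dd t$ has infinite mass, and $\log\rho$ is even and Lipschitz. Hence $(A_1)$ and $(A_2)$ hold.

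\begin{example}[Monotone weights]
If $\rho$ is monotone in $|t|$, then $\kappa=1$. To see this, use Theorem \ref{t2} and let $h\to\infty$ in the following choices. For nonincreasing $\rho$, take $v=\one_{Q_h}/V(h)$ and $u=v\rho$. For nondecreasing $\rho$, take $u=\one_{Q_h}/(2h)$ and $v=u/\rho$.

In the nondecreasing case, integration over the level sets of $v$ also gives
\[
\frac{|A\cap Q_h\setminus Q_R|}{2h}=\int_{A\setminus Q_R}v\dd\mu\le\sup_{r>R}\frac{\mu(A\cap Q_r)}{V(r)},
\]
which is the classical comparison of weighted means \cite{Ha}. So condition (e) of Theorem \ref{t6} holds. For weights such as $1$, $1+t^2$ and $e^{|t|}$, we therefore have $DB^p_{PAP}=DB^p_{AP}$.

For $\rho(t)=1/(1+|t|)$, the set $\bigcup_k[2^{k^2},2^{k^2+1}]$ belongs to $\I$ and has positive upper density. So the pseudo almost periodic classes are strictly larger than the almost periodic ones, and they do not contain $\cos(t^2)$. Modulo null functions, components in $B^p$ are unique, but components in $B^p_{AP}$ are not.
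\end{example}

\begin{example}[Every value of $\kappa$ occurs]
Let $\chi:\R\to[0,1]$ be Lipschitz and $1$-periodic, with maximum $1$. Put
\[
\rho(t)=(1+|t|)^{\chi(\sqrt{|t|})},\qquad c_\varepsilon=|\{s\in[0,1]:\chi(s)\ge1-\varepsilon\}| .
\]
We claim that $\kappa=c_0$, which can be any number in $[0,1]$.

The substitution $|t|=s^2$ shows that $F_\varepsilon=\{t:\chi(\sqrt{|t|})\ge1-\varepsilon\}$ has density $c_\varepsilon$. Let $0<\varepsilon<1$. Since $c_{\varepsilon/2}>0$, we have $V(h)\ge c\,h^{2-\varepsilon/2}$ for some $c>0$ and all large $h$. Also $\mu(Q_h\setminus F_\varepsilon)=O(h^{2-\varepsilon})$. Thus $F_\varepsilon^c\in\I$, so $\kappa\le c_\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\kappa\le c_0$.

Conversely, $V(h)=O(h^2)$, so every $A\in\I$ satisfies $\int_{A\cap F_0\cap Q_h}|t|\dd t=o(h^2)$. By \eqref{blocks}, $A\cap F_0$ has density zero. Hence $\dens(A^c)\ge c_0$, which proves the claim.

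In particular, $\kappa=0$ for
\[
\rho(t)=(1+|t|)^{\sin^2(\pi\sqrt{|t|})}.
\]
This weight lies between $1$ and $1+|t|$, and the Bohr pseudo almost periodic decomposition is unique for it by \cite{BCE}. Nevertheless, every bounded function is Besicovitch pseudo almost periodic for this weight.
\end{example}

\begin{example}[A network with one neuron]
Let $(\mu,\nu)$ be any pair satisfying $(A_1)$ and $(A_2)$, and consider
\[
\mathrm{d}x=(-x+\cos t)\dd t+bx\dd w,\qquad 0<b^2<2 .
\]
Here $\theta(0)=|b|/\sqrt2<1$ and $Ex=\bar x=(\cos t+\sin t)/2$. By It\^o's formula, $v=\Var x$ satisfies $v'=-(2-b^2)v+b^2\bar x^2$. The mean of $\bar x^2$ is $1/4$, so Theorem \ref{t7} gives
\[
\dist(x,SB^2_{PAP})^2=\frac{\kappa\,b^2}{4(2-b^2)} .
\]
\end{example}

\begin{remark}
The example in \cite[Section 5]{LCL} uses $\mathrm{d}\mu=(2+\sin2t)\dd t$ and $\mathrm{d}\nu=(t^2+\cos t+4)\dd t$. For this pair $\R\in\I$, so $\kappa=0$. By Theorem \ref{t5}, every process is then pseudo almost periodic in distribution. This does not affect the assertions of existence and stability made there.
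\end{remark}

\section{Conclusion}

Under $(A_1)$ and $(A_2)$, each pair $(\mu,\nu)$ falls into exactly one of three cases. If every set in $\I$ has density zero, the ergodic component adds no new processes in distribution and no new bounded processes in $p$-th mean. If $\kappa=0$, every process is pseudo almost periodic in distribution, and every bounded process is so in $p$-th mean. In the remaining case the notion is a proper extension of almost periodicity that does not include all bounded processes. There the almost periodic component is unique modulo null functions when it is required to lie in the classical Besicovitch space, and it is not unique in the classes of \cite{LCL}. Theorems \ref{t3} and \ref{t6} identify the case from the measures.

For NNs satisfying $(H_1)$--$(H_3)$, the bounded solution is pseudo almost periodic in square mean only when it agrees with the noiseless solution up to null and ergodic terms. We have not treated the distance formula for $p\ne2$, or networks that fail the contraction condition.

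\begin{thebibliography}{99}

\bibitem{Zh} C. Zhang, Pseudo almost periodic solutions of some differential equations, J. Math. Anal. Appl. 181 (1994) 62--76.

\bibitem{Di1} T. Diagana, Weighted pseudo almost periodic functions and applications, C. R. Math. Acad. Sci. Paris 343 (2006) 643--646.

\bibitem{Di2} T. Diagana, Doubly-weighted pseudo-almost periodic functions, arXiv:1012.3043.

\bibitem{LXZ} J. Liang, T.-J. Xiao, J. Zhang, Decomposition of weighted pseudo-almost periodic functions, Nonlinear Anal. 73 (2010) 3456--3461.

\bibitem{BCE} J. Blot, P. Cieutat, K. Ezzinbi, New approach for weighted pseudo-almost periodic functions under the light of measure theory, basic results and applications, Appl. Anal. 92 (2013) 493--526.

\bibitem{ZD} Z.-M. Zheng, H.-S. Ding, On completeness of the space of weighted pseudo almost automorphic functions, J. Funct. Anal. 268 (2015) 3211--3218.

\bibitem{LCL} Y. Li, Y. Cao, B. Li, Besicovitch pseudo almost periodic stochastic processes and their applications to delayed stochastic neural networks, arXiv:2611.33209.

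\bibitem{Li26} Y. Li, Measure pseudo Besicovitch almost periodic functions and an application to a Lasota--Wazewska model, Qual. Theory Dyn. Syst. 25 (2026) 122.

\bibitem{LC} Y. Li, Y. Cao, Besicovitch-like pseudo almost automorphic stochastic processes: theory and applications to semilinear SDEs, arXiv:2611.13775.

\bibitem{Li25} Y. Li, Weyl double-measure pseudo almost automorphic functions and Weyl double-measure pseudo almost automorphic solutions to a semilinear abstract differential equations, arXiv:2508.12452.

\bibitem{ABG} J. Andres, A. M. Bersani, R. F. Grande, Hierarchy of almost-periodic function spaces, Rend. Mat. Appl. 26 (2006) 121--188.

\bibitem{LSS} D. Lenz, T. Spindeler, N. Strungaru, Pure point diffraction and mean, Besicovitch and Weyl almost periodicity, arXiv:2006.10821.

\bibitem{MR} O. Mellah, P. Raynaud de Fitte, Counterexamples to mean square almost periodicity of the solutions of some SDEs with almost periodic coefficients, Electron. J. Differential Equations 2013 (2013), no. 91.

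\bibitem{Bed} F. Bedouhene, N. Challali, O. Mellah, P. Raynaud de Fitte, M. Smaali, Almost automorphy and various extensions for stochastic processes, J. Math. Anal. Appl. 429 (2015) 1113--1152.

\bibitem{BGT} N. H. Bingham, C. M. Goldie, J. L. Teugels, Regular Variation, Cambridge University Press, Cambridge, 1987.

\bibitem{KvN} B. O. Koopman, J. von Neumann, Dynamical systems of continuous spectra, Proc. Natl. Acad. Sci. USA 18 (1932) 255--263.

\bibitem{Kr} C. Kraft, Some conditions for consistency and uniform consistency of statistical procedures, Univ. California Publ. Statist. 2 (1955) 125--141.

\bibitem{Ka} S. Kakutani, On equivalence of infinite product measures, Ann. of Math. 49 (1948) 214--224.

\bibitem{Fa} I. Farah, Analytic quotients: theory of liftings for quotients over analytic ideals on the integers, Mem. Amer. Math. Soc. 148 (2000), no. 702.

\bibitem{Ma} J. Marcinkiewicz, Une remarque sur les espaces de M. Besikowitch, C. R. Acad. Sci. Paris 208 (1939) 157--159.

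\bibitem{Fan} K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42--47.

\bibitem{Ha} G. H. Hardy, Divergent Series, Clarendon Press, Oxford, 1949.

\end{thebibliography}
\end{document}
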